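# The Cost of Not Assuming Spherical Symmetry: Confidence Bands in the Globular Cluster Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a spherically symmetric star cluster, the confidence bands of Wojdyła and Szkutnik (2018) for a $k$-times differentiable density of squared radial distances have width $n^{-k/(2k+2)}$, up to logarithms. We determine how far the symmetry assumption can be weakened. A cluster with bounded support and $k$ bounded derivatives is seen from one uniformly random direction. Coverage $1-\alpha$ is required uniformly over the model, and width is measured at a cluster that is in fact spherical. Admitting multipoles of even order $M$ and below reduces the sample size to $N=n\{\alpha/(2-\alpha)\}^M$: while $N$ exceeds a positive power of $n$, the optimal width is $(\log n/N)^{k/(2k+2)}$, up to factors polynomial in $M$. With no angular restriction, its order is exactly $(\log n)^{-k}$. With geometrically decaying multipoles, the exponent of the optimal width depends on the confidence level. The lower bounds are matched by means of a Remez-type inequality for great circles with the best possible exponential factor.

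*Key words and phrases:* Abel integral equation, deprojection, honest confidence band, lower bound, Remez inequality, Wicksell's problem.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent positions of stars relative to the centre of a cluster, with density $\rho$ on $\mathbb R^3$. The object of interest is the density $f=f_\rho$ of $|X_1|^2$, but only the projections of the stars on the sky are seen. If $\rho$ is spherically symmetric and $g$ is the density of the squared projected distance, then

$$f(t)=\frac{-2\sqrt t}{\pi}\frac{d}{dt}\int_t^\infty (y-t)^{-1/2}g(y)\,dy. \tag{1.1}$$

This is the astronomical form of the problem of Wicksell (1925).

Wojdyła and Szkutnik (2018) constructed asymptotic confidence bands in Wicksell's problem and, through (1.1), applied them to the cluster M62. Related bands were given by Ćmiel, Szkutnik and Wojdyła (2018) and Wojdyła (2021). For inference on the distribution function, see Sen and Woodroofe (2012) and Gili, Jongbloed and van der Vaart (2023). This work assumes exact sphericity. Real clusters are only approximately symmetric, as Wojdyła and Szkutnik note, and one would like the data to vouch for the assumption.

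A round image does not prove that a cluster is round, since a flattened one may be seen along its axis. Such an alignment is unlikely, however, and a confidence statement may ignore unlikely events. We therefore let the orientation be a uniformly distributed rotation $U$, independent of the stars, with columns $U_1,U_2,\theta$. The line of sight is $\theta$, and the data are

$$Y_i=(X_i\cdot U_1,\;X_i\cdot U_2),\qquad i=1,\dots,n. \tag{1.2}$$

The same unobserved $U$ acts on all stars. We ask how narrow a band can be at a spherical cluster if it must also be valid for non-spherical ones.

The ambiguity of deprojection is well known in astronomy. Rybicki (1987) observed that an inclined axisymmetric body has a cone of unobserved frequencies. Palmer (1994) showed that a finite Legendre expansion restores uniqueness at a given nonzero inclination. Gerhard and Binney (1996) constructed invisible densities and described how noise is amplified as the order of the expansion grows. Our least favourable perturbations are compactly supported, nearly invisible versions of theirs.

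The closest statistical result we know is that of Cholaquidis (2026). He obtained logarithmic minimax rates in the Wasserstein distance for directions that miss an open cap but satisfy a Remez inequality. Our moment argument for Theorem 2 follows the same scheme as his upper bound. In (1.2), however, the observed directions form a single great circle. No Remez inequality holds on such a set, and $\rho$ is not determined by its projection.

We prove instead a Remez inequality that holds with prescribed probability on a random great circle. Its exponential factor enters the exponent of the width, so it has to be found exactly. For Remez inequalities on sets of positive measure, see Brudnyi and Ganzburg (1973) and Tikhonov and Yuditskii (2020). We are not aware of an earlier sharp inequality for great circles, or of earlier bounds on the width of confidence bands in model (1.2) without symmetry.

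Section 2.1 introduces the estimator, Section 2.2 lists the assumptions, and Section 2.3 states the results. Section 3 relates them to the size of the M62 sample. All proofs are in the Appendix.

## 2. Confidence Bands

Throughout, $S$ is the unit sphere in $\mathbb R^3$, $\sigma$ is its uniform probability measure, and $S_\theta=S\cap\theta^\perp$. Bands are built on a fixed interval $[a,b]\subset(0,1)$, and $I=[\sqrt a,\sqrt b]$. We write

$$\lambda(\beta)=\frac{2-\beta}{\beta},\qquad \lambda=\lambda(\alpha),\qquad \bar M=M+2.$$

### 2.1. Central estimator

Without any symmetry,

$$f_\rho(s^2)=2\pi s\int\rho(s\omega)\,d\sigma(\omega),\qquad s>0. \tag{2.1}$$

We use (2.1) to define $f_u$ for signed functions $u$ as well. Let $R(\omega,\cdot)$ be the density of $X_1\cdot\omega$, that is, the Radon transform of $\rho$. Under $\sigma$, the variable $x\cdot\omega$ is uniform on $[-|x|,|x|]$. Hence $\int R(\omega,s)\,d\sigma=\int_{s^2}^\infty f(t)/(2\sqrt t)\,dt$, and

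$$f(s^2)=-\int \partial_sR(\omega,s)\,d\sigma(\omega). \tag{2.2}$$

Put $K_h=h^{-1}K(\cdot/h)$ for a kernel $K$. The smoothed version of $-\partial_sR$ is

$$q_h(\omega,s)=-E\,K_h'(s-X_1\cdot\omega).$$

It can be estimated on $S_\theta$. Indeed, with $e_\varphi=(\cos\varphi,\sin\varphi)$ and $\omega_\varphi=U_1\cos\varphi+U_2\sin\varphi$, one has $X_i\cdot\omega_\varphi=Y_i\cdot e_\varphi$. Given $U$, the $j$th Fourier coefficient $d_j(s)$ of $\varphi\mapsto q_h(\omega_\varphi,s)$ has the unbiased estimator

$$\hat d_j(s)=\frac1n\sum_{i=1}^n\xi_j(Y_i,s),\qquad 
\xi_j(y,s)=\frac{-1}{2\pi}\int_0^{2\pi}K_h'(s-y\cdot e_\varphi)\,e^{-\mathrm ij\varphi}\,d\varphi. \tag{2.3}$$

The central estimator is $\hat d_0(\sqrt t)$, which uses only the projected distances. The other coefficients measure how far the image is from round, and they will set the width.

### 2.2. Assumptions

Fix an integer $k\ge1$, a constant $L$, and $\alpha\in(0,1)$. Let $|u|_k=\max_{|\gamma|\le k}\sup|\partial^\gamma u|$.

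Assumption on the kernel:

(1) $K$ is infinitely differentiable and supported in $[-1,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j<k$.

Assumptions on the problem:

(2a) $\rho$ belongs to the class $\mathcal R_\infty$ of probability densities in $C^k(\mathbb R^3)$ that vanish outside the unit ball and satisfy $|\rho|_k\le L$.

(2b) Width is evaluated at a fixed, spherically symmetric $\rho_0\in\mathcal R_\infty$ that is positive in the open unit ball and satisfies $|\rho_0|_k<L$.

For even $M\ge0$, let $\mathcal R_M$ consist of those $\rho\in\mathcal R_\infty$ for which every function $\omega\mapsto\rho(r\omega)$ is a sum of spherical harmonics of degree at most $M$. Thus $\mathcal R_0$ is the spherical model. No axial symmetry is imposed in $\mathcal R_M$.

A band $\mathcal C$ is a family of intervals $\mathcal C(t)$, $t\in[a,b]$, that depend measurably on the data. It is *honest* over $\mathcal R$ if

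$$P_\rho\big(f_\rho(t)\in\mathcal C(t)\text{ for all }t\in[a,b]\big)\ge1-\alpha\qquad\text{for all }\rho\in\mathcal R.$$

The probability refers to both the stars and $U$. With $|\mathcal C(t)|$ denoting length, the optimal width is

$$w_n(\mathcal R,\alpha)=\inf\Big\{E_{\rho_0}\sup_{t\in[a,b]}|\mathcal C(t)|:\ \mathcal C\text{ is honest over }\mathcal R\Big\}.$$

Our lower bounds concern this uniform notion of coverage. They do not apply to bands that are required to be valid only in the limit for each fixed $\rho$.

### 2.3. Main results

For even $M$, put

$$N=n\lambda^{-M},\qquad h=\Big(\frac{\log n}{N}\Big)^{1/(2k+2)},\qquad z_n=C_2\bar M\Big(\frac{\log n}{nh^2}\Big)^{1/2},$$

$$B_n=\sup_{s\in I}\sum_{j\text{ even},\ 0<|j|\le M}\big(|\hat d_j(s)|+z_n\big).$$

Consider the band with endpoints

$$\hat d_0(\sqrt t)\pm\big(C_1h^k+z_n+16\lambda^{M/2}B_n\big), \tag{2.4}$$

truncated to $[0,2\pi L]$. Here $C_1$ and $C_2$ are sufficiently large constants that depend on $K,k,L,a$.

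**Theorem 1.** *Assume* (1), (2a) *and* (2b)*, and let $\varepsilon\in(0,1)$. There are positive constants $c,C,n_0$, not depending on $M$, such that for all $n\ge n_0$ and all even $M\ge 0$ with $N\ge n^\varepsilon$,*

$$c\,\bar M^{-(2k+5)}\Big(\frac{\log n}{N}\Big)^{k/(2k+2)}\le w_n(\mathcal R_M,\alpha)\le C\,\bar M^{2}\Big(\frac{\log n}{N}\Big)^{k/(2k+2)}.$$

*The upper bound is attained by the band* (2.4)*.*

The case $M=0$ shows that an honest band can improve on the width of Wojdyła and Szkutnik (2018) by at most a logarithmic factor. The next corollary says how much asymmetry that width can absorb.

**Corollary 1.** *Assume* (2a) *and* (2b)*, and let $M_n\ge0$ be even integers.*

(i) *$w_n(\mathcal R_{M_n},\alpha)=O\{(\log n/n)^{k/(2k+2)}\}$ if and only if $M_n$ is bounded.*

(ii) *If $M_n/\log n\to m\in[0,\infty]$, then*

$$\frac{\log w_n(\mathcal R_{M_n},\alpha)}{\log n}\to-\frac{k}{2k+2}\Big(1-m\log\frac{2-\alpha}{\alpha}\Big)_+ .$$

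Polynomial rates therefore end at the multipole order $\log n/\log\lambda$. Bands can nevertheless shrink when every angular restriction is dropped.

**Theorem 2.** *Under* (2a) *and* (2b)*, there are $c,C>0$ such that, for all large $n$,*

$$c(\log n)^{-k}\le w_n(\mathcal R_\infty,\alpha)\le C(\log n)^{-k}.$$

*Moreover, every band honest over $\mathcal R_\infty$ has $E_{\rho_0}|\mathcal C(t)|\ge c(\log n)^{-k}$ at each $t\in[a,b]$. The optimal expected area thus has the same order.*

The confidence level affects the exponent even in a model that does not change with $n$. For $\tau>0$, let $\mathcal A_\tau$ consist of those $\rho\in\mathcal R_\infty$ such that, for every even $M$, some $\rho_M\in\mathcal R_M$ satisfies $\sup|\rho-\rho_M|\le e^{-\tau M}$.

**Corollary 2.** *Under* (2a) *and* (2b)*, with $x=\tau^{-1}\log\lambda$,*

$$n^{-k/(2k+2+kx)-o(1)}\le w_n(\mathcal A_\tau,\alpha)\le n^{-k(1-x)_+/(2k+2)+o(1)}.$$

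These two bounds do not match. They do show that the exponent tends to $k/(2k+2)$ as $\alpha\to1$, and to zero as $\alpha\to0$.

The source of the constant $\lambda$ is the following inequality.

**Theorem 3.** *For every homogeneous polynomial $P$ of degree $M\ge1$ on $\mathbb R^3$ and every $\beta\in(0,1)$,*

$$\sigma\Big\{\theta:\ \max_S|P|>\lambda(\beta)^{M/2}\max_{S_\theta}|P|\Big\}\le\beta. \tag{2.5}$$

*For every even $M$, this becomes false if $\lambda(\beta)^{M/2}$ is replaced by any number smaller than $\lambda(\beta)^{M/2}/2$.*

## 3. The M62 Example

Wojdyła and Szkutnik (2018) use nominal levels of 80%, 90% and 95% in their simulations, and their M62 sample contains 5,000 stars. Table 1 gives the corresponding values of the quantities in Corollary 1.

Table 1. Loss in sample size per multipole order, and the critical order $\log n/\log\lambda$.

| Coverage | $\lambda$ | Critical order, $n=5{,}000$ | Critical order, $n=10^6$ |
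|---|---|---|---|
| 80% | 9 | 3.9 | 6.3 |
| 90% | 19 | 2.9 | 4.7 |
| 95% | 39 | 2.3 | 3.8 |

The constants in Theorem 1 have not been optimized, so these figures are only indicative. They suggest that a few thousand stars can rule out little beyond a quadrupole. A narrow band for such a sample then rests on physical arguments for symmetry.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line. They never depend on $n$, $M$, $U$, or the density $\rho$ to be covered. We write $\operatorname{osc}=\max-\min$, and $T_M$ is the Chebyshev polynomial of degree $M$.

### A.1. Proof of Theorem 3

We reduce (2.5) to a weighted form of Pólya's bound for the area of a lemniscate. That form is proved by the classical level-set method, recently used for concentration inequalities by Nicola and Tilli (2022).

We need Theorem 1 of Topping (1999). A smoothly bounded topological disc on a Riemannian surface, with area $A$ and perimeter $\ell$, satisfies

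$$4\pi A\le\ell^2+2\int_0^A(A-x)\kappa^*(x)\,dx, \tag{A.1}$$

where $\kappa^*$ is the decreasing rearrangement of the Gauss curvature on the disc.

*Step 1: reduction to one complex variable.* We may assume $P\ne0$ and, after rotating and scaling, that $P(0,0,1)=\max_S|P|=1$. For $\theta_3\ne0$, the plane $\theta^\perp$ is $\{x_3=z_1x_1+z_2x_2\}$, where $z=z_1+\mathrm iz_2=-(\theta_1+\mathrm i\theta_2)/\theta_3$. The image $\mu$ of $\sigma$ under $\theta\mapsto z$ has density

$$m(z)=\frac1{2\pi}(1+|z|^2)^{-3/2},\qquad\text{and}\qquad \mu(|z|\le r)=1-(1+r^2)^{-1/2}.$$

The function $Q(z)=\log(1+\sqrt{1+|z|^2})$ satisfies

$$Q(z)=\int\log|z-\zeta|\,d\mu(\zeta)=\log2+\frac1{4\pi}\int_0^{2\pi}\log(1+|z|^2\cos^2\varphi)\,d\varphi. \tag{A.2}$$

In the first equality, both sides are radial, have radial derivative $\mu(|\zeta|\le r)/r$, and equal $\log r+o(1)$ at infinity. The last expression is a standard integral.

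The vector

$$v(\varphi)=\tfrac12e^{-\mathrm i\varphi}(1,\mathrm i,z)+\tfrac12e^{\mathrm i\varphi}(1,-\mathrm i,\bar z)$$

is real, lies in $\theta^\perp$, and has $|v(\varphi)|^2=1+\{\operatorname{Re}(ze^{-\mathrm i\varphi})\}^2$. Put $F(z)=P(1,\mathrm i,z)$, a monic polynomial of degree $M$. Then $e^{\mathrm iM\varphi}P(v(\varphi))$ is a polynomial in $e^{2\mathrm i\varphi}$ with constant term $2^{-M}F(z)$. Jensen's formula, homogeneity and (A.2) give

$$\log|2^{-M}F(z)|\le\frac1{2\pi}\int_0^{2\pi}\log|P(v(\varphi))|\,d\varphi\le\log\max_{S_\theta}|P|+M\{Q(z)-\log2\}.$$

It therefore suffices to show that the open set

$$O=\{z:\ M^{-1}\log|F(z)|-Q(z)<-\tfrac12\log\lambda(\beta)\}$$

has $\mu(O)\le\beta$.

*Step 2: the Green function.* Suppose that $\mu(O)>\beta$. Choose a finite union $D\subset O$ of closed discs with $\mu(D)\ge\beta$. Let $\nu$ be its equilibrium measure, and let

$$G(z)=\int\log|z-\zeta|\,d\nu(\zeta)-\log\operatorname{cap}D.$$

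The function $G$ is continuous, nonnegative and subharmonic on $\mathbb C$. It vanishes on $D$, is harmonic where positive, and equals $\log|z|+O(1)$ at infinity (Ransford (1995, Chaps. 3–4)).

Summing $G\ge0$ over the zeros of $F$ gives $M^{-1}\int\log|F|\,d\nu\ge\log\operatorname{cap}D$. By (A.2) and Fubini's theorem, $\int Q\,d\nu=\int G\,d\mu+\log\operatorname{cap}D$. Since $\nu$ is carried by $O$, it follows that

$$\int G\,d\mu>\tfrac12\log\lambda(\beta). \tag{A.3}$$

*Step 3: isoperimetry.* The metric $m(z)|dz|^2$ has area measure $\mu$ and curvature

$$-\frac{\Delta\log m}{2m}=6\pi(1+|z|^2)^{-1/2}.$$

Hence $\kappa^*(x)\le6\pi(1-x)$ on every domain. For a bounded Jordan domain with smooth boundary, (A.1) yields

$$\ell^2\ge2\pi A(1-A)(2-A). \tag{A.4}$$

Incompleteness of the metric is harmless, because it can be altered outside a large disc. As $(1-A)(2-A)$ decreases on $[0,1]$, (A.4) extends to finite unions of such domains with disjoint closures.

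Let $A(t)=\mu(G<t)$, so that $\beta\le A(t)<1$ for $t>0$. For almost every $t>0$, the set $\{G=t\}$ consists of finitely many disjoint smooth Jordan curves. By the maximum principle, their interiors are disjoint and have union $\{G<t\}$. The flux $\int_{G=t}|\nabla G|\,|dz|$ equals $2\pi$. The coarea formula, the Cauchy–Schwarz inequality and (A.4) give, for almost every $t$,

$$A'(t)\ge\int_{G=t}\frac{m}{|\nabla G|}\,|dz|\ge\frac1{2\pi}\Big(\int_{G=t}\sqrt m\,|dz|\Big)^2\ge A(1-A)(2-A).$$

Consequently,

$$\int G\,d\mu=\int_0^\infty(1-A)\,dt\le\int_0^\infty\frac{A'\,dt}{A(2-A)}\le\int_\beta^1\frac{dx}{x(2-x)}=\tfrac12\log\lambda(\beta).$$

This contradicts (A.3) and proves (2.5).

*Step 4: sharpness.* Put $\Gamma_\beta=\{\theta:|\theta_3|\ge1-\beta\}$ and $s_\beta=\{\beta(2-\beta)\}^{1/2}$. Then

$$\sigma(\Gamma_\beta)=\beta,\qquad|\omega_3|\le s_\beta\ \text{ for }\omega\in S_\theta,\ \theta\in\Gamma_\beta,\qquad T_M(1/s_\beta)\ge\tfrac12\lambda(\beta)^{M/2}. \tag{A.5}$$

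The last inequality follows from $T_M(x)\ge(x+\sqrt{x^2-1})^M/2$ for $x\ge1$. For even $M$ and $\beta'\in(\beta,1)$, the function $|x|^MT_M\{x_3/(s_{\beta'}|x|)\}$ is a homogeneous polynomial. It is bounded by one on $S_\theta$ for all $\theta\in\Gamma_{\beta'}$, and its maximum on $S$ is at least $\lambda(\beta')^{M/2}/2$. Taking $\beta'$ close to $\beta$ finishes the proof. ∎

We shall use Theorem 3 in the following form.

**Lemma 1.** *If $P$ is a real homogeneous polynomial of even degree $M$, then*

$$\sigma\{\theta:\ \operatorname{osc}_SP>4\lambda(\beta)^{M/2}\operatorname{osc}_{S_\theta}P\}\le\beta.$$

*Proof.* Suppose that the set contains some $\theta_0$, so that $M\ge2$. Let $p_0$ be a value of $P$ on $S_{\theta_0}$. Any two great circles meet, so every $\theta$ in the set satisfies

$$\max_{S_\theta}|P-p_0|<\tfrac12\lambda(\beta)^{-M/2}\operatorname{osc}_SP\le\lambda(\beta)^{-M/2}\max_S|P-p_0|.$$

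Apply (2.5) to $P(x)-p_0|x|^M$. ∎

### A.2. Proof of the upper bound in Theorem 1

The condition $N\ge n^\varepsilon$ implies $M\le C\log n$ and $h\to0$. Also, $h\ge(\log n/n)^{1/4}$.

*Stochastic error.* For $r=|y|\le1$ and $s\in I$, a substitution in (2.3) gives

$$|\xi_j(y,s)|=\frac1\pi\Big|\int_{-r}^rK_h'(s-v)\frac{T_{|j|}(v/r)}{\sqrt{r^2-v^2}}\,dv\Big|.$$

This vanishes for $r\le s-h$, and it is at most $Ch^{-3/2}$ for $r\le s+2h$. For $r>s+2h$, integrate by parts. On $|v-s|\le h$, the derivative of the fraction is bounded by

$$\frac{|j|}{r^2-v^2}+\frac1{(r^2-v^2)^{3/2}}\le\frac{C(1+|j|)}{(r-s)^{3/2}}.$$

Thus $|\xi_j(y,s)|\le C\bar M(h+|r-s|)^{-3/2}$ for $|j|\le M$.

Given $U$, the $Y_i$ are independent, with a density bounded by $2L$ on the unit disc. Hence $E(|\xi_j|^2\mid U)\le C\bar M^2h^{-2}$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$ in $I$, using $nh\ge\log n$, and fill the gaps by means of $|\partial_s\xi_j|\le Ch^{-3}$. For large $C_2$, the event

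$$\mathcal E=\Big\{\max_{|j|\le M}\sup_{s\in I}|\hat d_j(s)-d_j(s)|\le z_n\Big\}$$

has probability at least $1-1/n$, for all $\rho$ and $U$.

*Coverage.* Let $\rho\in\mathcal R_M$. By the Funk–Hecke formula, $q_h(\cdot,s)$ is a sum of harmonics of degree at most $M$. Its even part $P_s(\omega)=\{q_h(\omega,s)+q_h(-\omega,s)\}/2$ therefore extends to a homogeneous polynomial of degree $M$, and

$$P_s(\omega_\varphi)=\sum_{j\text{ even},\ |j|\le M}d_j(s)e^{\mathrm ij\varphi}.$$

On $\mathcal E$, this gives $\operatorname{osc}_{S_\theta}P_s\le2B_n$ for all $s\in I$.

Choose a nonrandom $s^*\in I$ that maximizes $\operatorname{osc}_SP_s$, and apply Lemma 1 to $P_{s^*}$ with $\beta=\alpha-1/n$. For large $n$, $\lambda(\beta)^{M/2}\le2\lambda^{M/2}$. So, with probability at least $1-\alpha$, the event $\mathcal E$ occurs and

$$\sup_{s\in I}\operatorname{osc}_SP_s\le16\lambda^{M/2}B_n.$$

Both $d_0(s)$ and $\int q_h(\omega,s)\,d\sigma$ are averages of $P_s$, so they differ by at most this amount. By (2.2), the second average is $\int K_h(s-v)f(v^2)\,dv$. By (2.1) and assumption (1), it lies within $C_1h^k$ of $f(s^2)$. Since $0\le f\le2\pi L$, the band (2.4) is honest.

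*Width.* Under $\rho_0$, $d_j=0$ for $j\ne0$, so $B_n\le2Mz_n$ on $\mathcal E$. Since $\lambda^{M/2}z_n=C_2\bar Mh^k$, the expected width is at most $C\bar M^2h^k+2\pi L/n$. ∎

### A.3. Proof of the lower bound in Theorem 1

Let $P_{\rho,U}$ be the law of the data given $U$. One observation has density

$$\Pi\rho(y)=\int\rho(y_1U_1+y_2U_2+r\theta)\,dr.$$

The law $P_0=P_{\rho_0,U}$ does not depend on $U$. The next lemma combines the usual testing argument (cf. Low (1997)) with the integration device of Pratt (1961).

**Lemma 2.** *Let $\beta\in(\alpha,1)$ and $\mathcal T\subset[a,b]$. Let $\mathcal U$ be a finite set of functions with $\sup_{\mathcal T}|f_u|=\Delta$ and $\rho_0+vu\in\mathcal R$ for all $u\in\mathcal U$ and $v\in[0,1]$. Suppose that, for all $v\in[0,1]$ and all $U$ with $\theta\in\Gamma_\beta$, the average of $P_{\rho_0+vu,U}$ over $u\in\mathcal U$ is within $\delta$ of $P_0$ in total variation. Then every band honest over $\mathcal R$ satisfies*

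$$E_{\rho_0}\sup_{t\in\mathcal T}|\mathcal C(t)|\ge\Delta(1-\alpha/\beta-\delta).$$

*Proof.* Let $V$ be the random set of those $v\in[0,1]$ for which the band contains $f_{\rho_0+vu}$ for some $u\in\mathcal U$. Averaging the non-coverage probabilities over $\mathcal U$ and restricting to $\theta\in\Gamma_\beta$ gives

$$\alpha\ge\beta\{P_0(v\notin V)-\delta\}.$$

If $v,v'\in V$, the band contains two functions whose sup-distances from $f_{\rho_0}$ on $\mathcal T$ are $v\Delta$ and $v'\Delta$. Its maximal width on $\mathcal T$ is then at least $|v-v'|\Delta$. That width is therefore at least $\Delta$ times the Lebesgue measure of $V$. Take expectations. ∎

*The angular factor.* Set $\beta=\alpha+(1-\alpha)/\bar M$. Then $1-\alpha/\beta\ge(1-\alpha)/\bar M$ and $\lambda(\beta)^{-M}\le C\lambda^{-M}$. Define

$$p(\omega)=\frac{1+T_M(\omega_3/s_\beta)}{1+T_M(1/s_\beta)}.$$

This polynomial is even, takes values in $[0,1]$ on $S$, and equals one at the poles. Markov's inequality bounds its derivative in $\omega_3$ by $M^2$. Together with (A.5), this yields

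$$\bar p:=\int p\,d\sigma\ge\frac1{2\bar M^2},\qquad\max_{S_\theta}p^2\le C\lambda^{-M}\quad(\theta\in\Gamma_\beta). \tag{A.6}$$

*The radial factor.* Multiply $(1-x^2)_+^{k+3}$ by the orthogonal polynomial of degree $M+1$ for this weight, and normalize the product $\Phi$ by $\max|\Phi'|=1$. Then $\Phi\in C^{k+2}(\mathbb R)$, $|\Phi|\le1$, and $\Phi$ is orthogonal to all polynomials of degree at most $M$. Markov's inequality gives $|\Phi^{(j)}|\le C\bar M^{2k+2}$ for $j\le k+2$.

Choose $J\ge c/h$ disjoint intervals $[s_j-h,s_j+h]\subset I$. With $\eta=\eta_0\bar M^{-(2k+2)}$ and a small constant $\eta_0$, put

$$\psi_j(s)=\eta h^{k+1}\Phi\Big(\frac{|s|-s_j}{h}\Big),\qquad u_j(x)=\frac{-1}{2\pi}\int p(\omega)\,\psi_j''(x\cdot\omega)\,d\sigma(\omega).$$

*Membership in $\mathcal R_M$.* Expand $p=\sum_{l\le M}p_l$ in spherical harmonics. With $\mathsf P_l$ the Legendre polynomials, the Funk–Hecke formula gives

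$$u_j(r\omega)=\frac{-1}{4\pi}\sum_{l\le M}p_l(\omega)\int_{-1}^1\mathsf P_l(x)\,\psi_j''(rx)\,dx.$$

So $u_j$ has angular degree at most $M$. It vanishes for $r\le s_j-h$ because of the support of $\psi_j$, and for $r\ge s_j+h$ because of the orthogonality of $\Phi$. On the remaining shell, for $|\gamma|\le k$,

$$|\partial^\gamma u_j(x)|\le\frac{\|\psi_j^{(|\gamma|+2)}\|_1}{4\pi|x|}\le C\eta_0h^{k-|\gamma|}. \tag{A.7}$$

Insert the Fourier representation of $\psi_j''$ in the definition of $u_j$ and pass to polar coordinates. As $p$ and $\psi_j$ are even, this shows that

$$\hat u_j(\nu\omega)=p(\omega)\hat\psi_j(\nu),\qquad\nu\in\mathbb R,\ \omega\in S. \tag{A.8}$$

In particular, $\int u_j=0$, since $\int\psi_j=0$. By (A.7) and (2b), $\rho_0\pm vu_j\in\mathcal R_M$ for all $v\in[0,1]$, provided $\eta_0$ is small.

By (A.8), the Radon transform of $u_j$ is $p(\omega)\psi_j(s)$. Identity (2.2) is linear, so $f_{u_j}(s^2)=-\bar p\,\psi_j'(s)$. Thus, for every $j$,

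$$\sup_{[a,b]}|f_{u_j}|=\Delta:=\bar p\,\eta h^k\ge c\bar M^{-(2k+4)}h^k. \tag{A.9}$$

*Indistinguishability.* Let $\theta\in\Gamma_\beta$, $x\in\mathbb R^J$ and $\psi=\sum x_j\psi_j$. The Fourier slice theorem, Plancherel's formula, (A.6) and (A.8) give

$$\begin{aligned}
\Big\|\sum_jx_j\Pi u_j\Big\|_2^2&=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^\infty p(\omega_\varphi)^2|\hat\psi(\nu)|^2\,\nu\,d\nu\,d\varphi\\
&\le C\lambda^{-M}\|\psi\|_2\|\psi'\|_2\le C\lambda^{-M}\eta^2h^{2k+2}|x|^2.
\end{aligned}$$

The last step uses the disjoint supports of the $\psi_j$. Each $\Pi u_j$ is supported in the disc of radius $\sqrt b$, where $\Pi\rho_0\ge c$. The Gram matrix

$$H_{jl}=n\int\frac{\Pi u_j\,\Pi u_l}{\Pi\rho_0}$$

therefore has operator norm at most $\kappa_n:=C\eta_0^2Nh^{2k+2}=C\eta_0^2\log n$. In particular, $|H_{jl}|\le\kappa_n$ and $\sum_{j,l} H_{jl}^2\le J\kappa_n^2$.

Take $\mathcal U=\{\pm u_1,\dots,\pm u_J\}$. The chi-square divergence of the mixture in Lemma 2 from $P_0$ equals

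$$\frac1{2J^2}\sum_{j,l}\sum_\pm\Big(1\pm\frac{v^2H_{jl}}n\Big)^n-1\le\frac1{J^2}\sum_{j,l}(\cosh H_{jl}-1)\le\frac{\kappa_n^2e^{\kappa_n}}J.$$

Since $J\ge c(n^\varepsilon/\log n)^{1/(2k+2)}$, this is at most $n^{-c}$ for small $\eta_0$ and large $n$. As $M\le C\log n$, Lemma 2 applies with $\mathcal T=[a,b]$ and $\delta=(1-\alpha)/(2\bar M)$. With (A.9), it gives $w_n(\mathcal R_M,\alpha)\ge c\bar M^{-(2k+5)}h^k$. ∎

### A.4. Proof of Theorem 2

*Upper bound.* Let $\Lambda=\lambda(\alpha/2)^{1/2}$, and let $M$ be the largest even integer with $(e^{1/4}\Lambda)^M\le n^{1/4}$. Then $M$ is of order $\log n$. For even $j\le M$, put

$$m_j(\omega)=E(X_1\cdot\omega)^j,\qquad\hat m_j(\varphi)=\frac1n\sum_{i=1}^n(Y_i\cdot e_\varphi)^j.$$

By Hoeffding's inequality and a grid in $\varphi$, with probability at least $1-1/n$,

$$\max_j\sup_\varphi|\hat m_j(\varphi)-m_j(\omega_\varphi)|\le z:=C(\log n/n)^{1/2}.$$

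Set $B=\max_j\operatorname{osc}\hat m_j+2z$. Apply Lemma 1, with $\beta=\alpha/2$, to the $m_j$ that has the largest oscillation on $S$. Since $\int m_j\,d\sigma=E|X_1|^j/(j+1)$, we have, with probability at least $1-\alpha$ for large $n$,

$$\max_j\big|(j+1)\hat m_j(0)-E|X_1|^j\big|\le\epsilon_n:=(M+1)(z+4\Lambda^MB). \tag{A.10}$$

The variable $|X_1|$ with a random sign has density $D(s)=2\pi s^2\int\rho(s\omega)\,d\sigma$. This density has $k$ uniformly bounded derivatives on $\mathbb R$, and $f(t)=t^{-1/2}D(\sqrt t)$. Fix a smooth even function $\Psi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one near zero. Its inverse Fourier transform is a kernel of infinite order. Hence, with $T=\bar M/4$,

$$\Big|D(s)-\frac1{2\pi}\int\Psi(\nu/T)\cos(\nu s)\,E\cos(\nu|X_1|)\,d\nu\Big|\le CT^{-k}.$$

Define $\tilde D(s)$ by the same integral, including the factor $1/(2\pi)$, with $E\cos(\nu|X_1|)$ replaced by

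$$\sum_{j\text{ even},\ j\le M}(-1)^{j/2}\,\frac{\nu^j}{j!}\,(j+1)\hat m_j(0).$$

On the event (A.10) and for $|\nu|\le T$, the replacement changes this factor by at most

$$e^T\epsilon_n+\frac{T^{\bar M}}{\bar M!}\le e^T\epsilon_n+(e/4)^{\bar M}.$$

So the band $t^{-1/2}\{\tilde D(\sqrt t)\pm(CT^{-k}+Te^T\epsilon_n)\}$, truncated to $[0,2\pi L]$, is honest over $\mathcal R_\infty$. Under $\rho_0$, $B\le4z$ with probability at least $1-1/n$, and then $Te^T\epsilon_n\le Cn^{-1/4}(\log n)^{5/2}$. The expected width is $O\{(\log n)^{-k}\}$.

*Lower bound.* Fix $t\in[a,b]$ and let $s=\sqrt t$. The constants below do not depend on $t$. Put $\beta=(1+\alpha)/2$, $c_0=(1-\beta)/2$ and $\Omega=\{\omega\in S:|\omega-(0,0,1)|\le c_0\}$. Then $|\omega\cdot\theta|\ge c_0$ for $\omega\in\Omega$ and $\theta\in\Gamma_\beta$.

Let $W$ be a real Schwartz function with $W(0)=1$ and Fourier transform supported in $\{1\le|\nu|\le2\}$. For $T\ge1$, define

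$$Z(x)=T^{1-k}\int_\Omega W'\{T(x\cdot\omega-s)\}\,d\sigma(\omega).$$

For $|\gamma|\le k$,

$$|\partial^\gamma Z(x)|\le T\int\big|W^{(|\gamma|+1)}\{T(x\cdot\omega-s)\}\big|\,d\sigma(\omega)\le C.$$

For $|x|\ge s/2$ this follows from the uniform distribution of $x\cdot\omega$, and for $|x|<s/2$ from the decay of $W$. Averaging $Z$ over the sphere of radius $s$ gives

$$f_Z(t)=\pi\sigma(\Omega)\,T^{-k}\{1-W(-2Ts)\}. \tag{A.11}$$

We localize $Z$ with a cutoff of Ehrenpreis type (Hörmander (1983, Sec. 1.4)). Let $\ell=\lceil3\log n\rceil$ and $d=(1-\sqrt b)/4$. Start with a fixed smooth radial function equal to one for $|x|\le\sqrt b+d$ and to zero for $|x|\ge\sqrt b+2d$. Convolve it $\ell$ times with a fixed radial mollifier rescaled to radius $d/\ell$. The result $\chi$ equals one for $|x|\le\sqrt b$, vanishes for $|x|\ge\sqrt b+3d$, and has $|\chi|_k\le C$. Placing one derivative on each mollifier gives $|(\theta\cdot\nabla)^\ell\chi|\le(C_3\ell)^\ell$.

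Take $T=eC_3\ell/c_0$. For $\theta\in\Gamma_\beta$, $\omega\in\Omega$, $|\nu|\ge1$ and any $x$, integrating by parts $\ell$ times gives

$$\Big|\int\chi(x+r\theta)\,e^{\mathrm i\nu Tr\,\omega\cdot\theta}\,dr\Big|\le2\Big(\frac{C_3\ell}{c_0T}\Big)^\ell\le2n^{-3}.$$

The Fourier representation of $W'$ now shows that $\sup|\Pi(\chi Z)|\le Cn^{-3}$ for $\theta\in\Gamma_\beta$. In particular, $\iota:=\int\chi Z=O(n^{-3})$.

Put $u=\eta_0(\chi Z-\iota\rho_0)$. By (2b), $\rho_0+vu\in\mathcal R_\infty$ for $v\in[0,1]$, if $\eta_0$ is a small constant and $n$ is large. For $\theta\in\Gamma_\beta$, the total variation distance between $P_{\rho_0+vu,U}$ and $P_0$ is at most $n\|\Pi u\|_1=O(n^{-2})$. By (A.11), $|f_u(t)|\ge c(\log n)^{-k}$. Lemma 2, with $\mathcal U=\{u\}$ and $\mathcal T=\{t\}$, completes the proof. ∎

### A.5. Proofs of the corollaries

*Corollary 1.* The width $w_n(\mathcal R_M,\alpha)$ is nondecreasing in $M$ and at most $2\pi L$.

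For bounded $M_n$, the rate in (i) follows from Theorem 1. If $M_n$ is unbounded, monotonicity and Theorem 1 with $\varepsilon=1/2$ give, for every fixed even $M$,

$$\limsup_n\ (n/\log n)^{k/(2k+2)}\,w_n(\mathcal R_{M_n},\alpha)\ge c\bar M^{-(2k+5)}\lambda^{Mk/(2k+2)}.$$

The right-hand side is unbounded in $M$, which proves (i).

If $m\log\lambda<1$, part (ii) follows directly from Theorem 1. Otherwise, compare with sequences for which $m\log\lambda$ is just below one. ∎

*Corollary 2.* For the upper bound, let $M_n$ be the least even integer with $e^{-\tau M_n}\le1/(n\log n)$. Uniformly over $\rho\in\mathcal A_\tau$, the laws of the data under $\rho$ and $\rho_{M_n}$ are within $C/\log n$ in total variation, and $|f_\rho-f_{\rho_{M_n}}|\le2\pi/n$. Fix $\alpha'<\alpha$. A band with coverage $1-\alpha'$ over $\mathcal R_{M_n}$, enlarged by $2\pi/n$ on each side, is then honest over $\mathcal A_\tau$ for large $n$. Apply Corollary 1(ii) with $m=1/\tau$, and let $\alpha'\uparrow\alpha$.

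For the lower bound, let $M$ be the largest even integer with

$$M\{\log\lambda+\tau(2k+2)/k\}\le\log(n/\log n).$$

Then $h^k\le e^{-\tau M}$ and $N=n^{(2k+2)/(2k+2+kx)+o(1)}$. By (A.7), for small $\eta_0$ the densities $\rho_0\pm vu_j$ of Section A.3 belong to $\mathcal A_\tau$: at orders below $M$ they are approximated by $\rho_0$, and at all other orders by themselves. The argument of Section A.3 therefore gives $w_n(\mathcal A_\tau,\alpha)\ge N^{-k/(2k+2)}n^{-o(1)}$, as required. ∎
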